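# Variance-Optimal Representation Learning for Linear Bandits and Linear RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ linear bandits in $\mathbb R^d$, played side by side for $T$ rounds, whose parameters span at most $k$ dimensions. For arbitrary action sets, Hu et al. (2021) proved the regret bound $\tilde O(M\sqrt{dkT}+d\sqrt{kMT})$. We give an algorithm that retains this guarantee and, without knowing any variance, also attains $\tilde O(\sqrt{dkM\Lambda}+d\sqrt{M\Lambda_{\rm top}}+Md^2)$. Here $\Lambda\le MT$ is the total noise variance, and $\Lambda_{\rm top}\le kT$ counts only the $k$ noisiest tasks of each round. For long horizons, both leading terms are optimal for every feasible pair of variance budgets.

We then treat multi-task episodic RL with horizon $H$, low inherent Bellman error and rewards in $[0,1]$, where Hu et al. left a gap of $\sqrt H$ in both leading terms. We remove this factor from the first term and prove that it is necessary in the second once $M\ge kH$. With zero inherent Bellman error, adaptive initial states, $M\le dH$ and large $T$, the minimax regret is $\tilde\Theta\big(d\sqrt{MHT\min\{M,kH\}}\big)$.

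## 1 Introduction

A learner that faces many related tasks can save samples by finding the features they have in common. In the linear version of this problem, $M$ parameter vectors in $\mathbb R^d$ lie in one unknown subspace of dimension $k$. Hu et al. (2021) showed that this structure helps exploration even when an adversary chooses the action sets. Their regret bound has a task-specific term $M\sqrt{dkT}$ and a representation term $d\sqrt{kMT}$.

That bound charges every observation for the largest possible noise. For one task, $T$ can be replaced by the total variance, even when the variances are unknown (Zhao et al., 2023). Running such an algorithm on each task gives $\tilde O(d\sqrt{M\Lambda}+Md)$, which gains nothing from sharing. Since the bound of Hu et al. is of order $\sqrt{dk(M+d)\cdot MT}$, one might expect the two gains to combine into $\sqrt{dk(M+d)\Lambda}$.

We show that this rate is impossible, and we determine the correct one. The two terms respond to noise differently. The task-specific term depends on the total variance $\Lambda$. The representation term depends on $\Lambda_{\rm top}$, the sum over rounds of the $k$ largest variances in the round. Our algorithm has regret
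$$\tilde O\Big(\min\Big\{\sqrt{dkM\Lambda}+d\sqrt{M\Lambda_{\rm top}}+Md^2,\ \ M\sqrt{dkT}+d\sqrt{kMT}\Big\}\Big),$$
and a lower bound matches both variance terms. The main tool is a confidence set that controls the estimation error on every subset of tasks at once.

The same distinction changes the worst-case rate in RL, where the law of total variance limits the noise in an episode. With zero inherent Bellman error, Hu et al. obtained $\tilde O(HM\sqrt{dkT}+Hd\sqrt{kMT})$ and $\Omega(Mk\sqrt{HT}+d\sqrt{HkMT})$. They suggested that Bernstein-type confidence sets might save a factor $\sqrt H$. For rewards in $[0,1]$ and inherent Bellman error $\mathcal I$, we prove
$$\tilde O\Big(M\sqrt{dkHT}+d\sqrt{MHT\min\{M,kH\}}+HMT\sqrt d\,\mathcal I+MH^{5/2}d^2\Big).$$
We also prove that the second term is necessary. The suggested saving is therefore available for the task-specific term, but not for the representation term when $M\ge kH$.

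## 2 Preliminaries

Throughout, $1\le k\le\min\{d,M\}$ and $\delta\in(0,1)$. Let $\mathcal M_r(D)$ be the set of $d\times M$ matrices of rank at most $r$ whose columns have Euclidean norm at most $D$. We write $\|x\|_A^2=x^\top Ax$ and $\iota=\log(4dHMT/\delta)$. The symbols $\tilde O$ and $\lesssim$ hide powers of $\iota$ and constants depending only on $D$. For bandits, $H=D=1$. We assume the usual measurability conditions and that maxima over actions are attained.

### 2.1 Multi-Task Linear Bandit

In round $t\in[T]$ the learner sees compact action sets $\mathcal A_{t,1},\dots,\mathcal A_{t,M}$, which may depend on the past. It picks $x_{t,i}\in\mathcal A_{t,i}$ for every task and then observes $y_{t,i}=x_{t,i}^\top\theta_i^*+\eta_{t,i}$. Its regret is
$$\mathrm{Reg}(T)=\sum_{t,i}\Big(\max_{x\in\mathcal A_{t,i}}x^\top\theta_i^*-x_{t,i}^\top\theta_i^*\Big).$$
Let $\mathcal F_t$ contain everything up to and including the actions of round $t$.

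**Assumption 1.** The matrix $\Theta^*=[\theta_1^*,\dots,\theta_M^*]$ lies in $\mathcal M_k(1)$, and all actions have norm at most $1$. Given $\mathcal F_t$, the noises $\eta_{t,1},\dots,\eta_{t,M}$ are independent, centered and $1$-sub-Gaussian.

This is the model of Hu et al. They do not list independence across tasks, but their supermartingale argument uses it.

The variances $\sigma_{t,i}^2=\mathbb E[\eta_{t,i}^2\mid\mathcal F_t]\le1$ are never revealed and may depend on the chosen actions. Define
$$\Lambda=\sum_{t,i}\sigma_{t,i}^2,\qquad \Lambda_{\rm top}=\sum_t\max_{|S|=k}\sum_{i\in S}\sigma_{t,i}^2 .$$
These always satisfy $k\Lambda/M\le\Lambda_{\rm top}\le\min\{\Lambda,kT\}$.

### 2.2 Multi-Task Linear RL

There are $M$ episodic MDPs with horizon $H$, common state and action spaces, and a known feature map $\phi$ into $\mathbb R^d$. Task $i$ has mean rewards $r_{h,i}$ and transition kernels $P_{h,i}$. In episode $t$ the environment reveals initial states $s_{t,1,i}$, which may depend on the past. The learner then runs a policy $\pi_{t,i}$ in each task. Given the current states and actions, the tasks draw their rewards and transitions independently. The regret is
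$$\mathrm{Reg}(T)=\sum_{t,i}\big(V^*_{1,i}-V^{\pi_{t,i}}_{1,i}\big)(s_{t,1,i}).$$

For $\psi\in\mathbb R^d$, put $V_\psi(s)=\max_a\phi(s,a)^\top\psi$ and $\mathcal T_{h,i}\psi=r_{h,i}+P_{h,i}V_\psi$. The learner knows a number $\mathcal I\ge0$ and closed classes $\mathcal P_1,\dots,\mathcal P_H\subseteq\mathcal M_k(D)$, where $D\ge1$ is a constant. Set $\mathcal P_{H+1}=\{0\}$.

**Assumption 2.**

1. We have $\|\phi\|\le1$, and $0\le Q^\pi_{h,i}\le1$ for every policy $\pi$.
2. For each $\Psi=[\psi_i]\in\mathcal P_{h+1}$ there is $\dot\Theta_h(\Psi)=[\dot\theta_i]\in\mathcal P_h$ with $\|\phi^\top\dot\theta_i-\mathcal T_{h,i}\psi_i\|_\infty\le\mathcal I$ for all $i$.
3. For each such $\Psi$, the noise $R+V_{\psi_i}(s')-\mathcal T_{h,i}\psi_i(s,a)$ of a transition $(s,a,R,s')$ at step $h$ of task $i$ lies in $[-1,1]$.
4. Realized rewards lie in $[0,1]$.

Parts 1–3 are assumed by Hu et al., whose classes consist of all matrices of rank at most $k$ with columns in prescribed sets. Their upper bound also allows adaptive initial states. Part 4 is additional. It holds in their lower-bound instance, and we use it only to bound the variance of the return.

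## 3 Related Work

**Multi-task Bandit Learning.** Yang et al. (2021) proved the lower bound $\Omega(Mk\sqrt T+d\sqrt{kMT})$. Yang et al. (2022) attained it on the unit ball, using a task-diversity condition pointed out by Duong et al. (2024). Cella et al. (2023) treat stochastic contexts, and Duong et al. treat tasks that arrive in sequence. For arbitrary action sets, we know of no published improvement on Hu et al. (2021). We reuse their covering argument for differences of low-rank matrices.

**Variance-Aware Bandits.** Weighted regression handles known variances (Zhou et al., 2021), and Zhou and Gu (2022) let the weights depend on uncertainty as well. For unknown variances, Zhang et al. (2021) test residuals along many directions, an idea that we also use. Zhao et al. (2023) obtain $\tilde O(d\sqrt\Lambda+d)$ for one task. Jia et al. (2024) show that variances chosen in response to the action make general function classes harder to learn. Our lower bound for the representation term exploits the same freedom.

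**Multi-task RL and Horizon Dependence.** Zanette et al. (2020) developed global optimism under low inherent Bellman error. Hu et al. extended it to many tasks, and Lu et al. (2022) to nonlinear representations. He et al. (2023) and Agarwal et al. (2023) reach the optimal horizon dependence for one task under closure conditions stronger than Assumption 2. We borrow from Agarwal et al. the idea of letting a second, more optimistic value function drive additional exploration.

**Other Techniques.** Our weights are inspired by barrier methods for sparsification and online row sampling (Batson et al., 2012; Cohen et al., 2016). The elliptical potential argument follows Abbasi-Yadkori et al. (2011). Action sets built from the learner's posterior also appear in the single-task lower bounds of Jin (2026).

## 4 Main Results for Linear Bandits

### 4.1 Construction of Confidence Sets

We describe the construction in a form that also covers RL. A *stream* is a regression problem with $M$ tasks. At time $t$ it has features $x_{t,i}$ of norm at most $1$ and priorities $\alpha_{t,i}\in(0,1]$, both fixed before the responses arrive. After they arrive, each *candidate* $\Theta$ in a known set $\mathcal C_1$ has observable residuals $\varepsilon_{t,i}(\Theta)$. A bandit problem has one stream. An RL problem has $H$ streams with a common set of candidates.

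Fix a floor $\nu\in[1/(HT),1]$, a tolerance $\zeta\in[0,1]$, and a sufficiently large constant $C_0\ge D$ depending only on $D$. Put
$$\chi=\zeta^2T/\nu,\qquad \beta(n)=C_0\iota\min\{dn,\;k(d+n)\}+n\chi,\qquad \kappa^2=40D\beta(1).$$

**Weights.** For each stream and task, start from $\Sigma_0=G_0=I$. Suppressing the task index, set
$$v_t=\min\Big\{1,\ \max\Big\{\nu,\ \frac{\kappa\|x_t\|_{G_{t-1}^{-1}}}{\sqrt{\alpha_t}}\Big\}\Big\},\qquad
\Sigma_t=\Sigma_{t-1}+\frac{x_tx_t^\top}{v_t},\qquad
G_t=G_{t-1}+\frac{v_t-e_t}{v_t^2}\,x_tx_t^\top. \tag{1}$$
Here $v_t$ forecasts the variance. The number $e_t\in[0,1]$, defined in (3), bounds the squared noise after the fact. Write $\omega_t=\|x_t\|_{\Sigma_{t-1}^{-1}}$. Call a vector $u$ *admissible at time $t$* if $\|u\|\le1/2$ and $\|u\|_{\Sigma_t}\le\kappa/2$.

**Lemma 1.** For any numbers $e_t\in[0,1]$ we have $0\prec G_t\preceq\Sigma_t$, and the following hold.

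- (a) $\sum_{s\le t}e_s(x_s^\top u)^2/v_s^2\le\|u\|^2_{\Sigma_t}$ for all $u$. If $u$ is admissible at time $t$, then $|x_s^\top u|\le v_s/2$ for all $s\le t$.
- (b) $\sum_{t\le T}\omega_t^2\le\sum_{t\le T}\omega_t^2/v_t\le2d\log(1+T/\nu)$.
- (c) $\sum_{t\le T}\alpha_tv_t\le\nu T+3\sum_{t\le T}\alpha_te_t+2\kappa^2d\log(1+T/\nu)$.

By (a), the forecasts are large enough in every direction. By (c), their weighted sum is not much larger than necessary.

**Tests on all subsets of tasks.** Call $(g_1,\dots,g_M)$ *plausible at time $t$* if
$$\sum_{i\in S}\Big(\langle g_i,u_i\rangle-2\|u_i\|^2_{\Sigma_{t,i}}\Big)\le\beta(|S|) \tag{2}$$
for every nonempty $S\subseteq[M]$ and all admissible vectors $(u_i)_{i\in S}$ spanning at most $2k$ dimensions. With $b_{t,i}=\zeta+\kappa\omega_{t,i}$, define
$$e_{t,i}=\min\Big\{1,\Big(\sup_{\Theta\in\mathcal C_t}|\varepsilon_{t,i}(\Theta)|+b_{t,i}\Big)^2\Big\},\qquad
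g_{t,i}(\Theta)=\sum_{s\le t}\frac{\varepsilon_{s,i}(\Theta)}{v_{s,i}}\,x_{s,i}, \tag{3}$$
$$\mathcal C_{t+1}=\big\{\Theta\in\mathcal C_t:\ (g_{t,i}(\Theta))_{i}\text{ is plausible at time $t$ in every stream}\big\}. \tag{4}$$
If $\mathcal C_t$ becomes empty, the learner acts arbitrarily and sets $e_{t,i}=1$.

**Condition 1.** Each stream has a fixed set $\mathcal P\subseteq\mathcal M_k(D)$ and random functions $z_{t,i}$ with the following properties.

- (i) For each fixed $[\psi_i]\in\mathcal P$, the variables $z_{t,i}(\psi_i)$ lie in $[-1,1]$ and are determined once the responses of time $t$ are drawn. Given everything before those responses, they are centered and independent over $i$. Each $z_{t,i}$ is $2$-Lipschitz.
- (ii) Each candidate $\Theta$ has matrices $[f_i(\Theta)]\in\mathcal M_{2k}(2D)$ and $[\psi_i(\Theta)]\in\mathcal P$, not depending on $t$, such that
$$\big|\varepsilon_{t,i}(\Theta)-x_{t,i}^\top f_i(\Theta)-z_{t,i}(\psi_i(\Theta))\big|\le\zeta\quad\text{for all }t,i.$$
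- (iii) Some candidate $\Theta^\circ$ has $f_i(\Theta^\circ)=0$ for all tasks and streams.

Let $\Pi_k=\{p\in[0,1]^M:\sum_ip_i\le k\}$.

**Lemma 2.** Under (i), there is an event of probability at least $1-\delta/2$ on which (ii) and (iii) imply the following. For all $t\le T$ we have $\Theta^\circ\in\mathcal C_t$. In each stream, every $\Theta\in\mathcal C_t$ satisfies
$$\sum_{i\in S}\|f_i(\Theta)\|^2_{\Sigma_{t-1,i}}\le40D\beta(|S|)\qquad\text{for all }S\subseteq[M]. \tag{5}$$
Consequently there is $p\in\Pi_k$, depending on $t$, $\Theta$ and the stream, such that
$$\|f_i(\Theta)\|^2_{\Sigma_{t-1,i}}\le40D\big(C_0\iota(k+dp_i)+\chi\big)\qquad\text{for all }i. \tag{6}$$

The confidence set of Hu et al. corresponds to $S=[M]$ with unit weights. It allows the whole error budget $k(M+d)$ to fall on whichever tasks are currently noisy. In (6), each task has a private budget of order $k$, and only a budget of order $dk$ can move between tasks. This is why two different variances appear in the regret.

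### 4.2 Algorithm and Regret

Take $\nu=\zeta=1/T$, $R_0=\sqrt{2\log(8MT^2/\delta)}$ and $\mathcal C_1=\mathcal M_k(1)$. The residuals are $\varepsilon_{t,i}(\Theta)=y_{t,i}/(2R_0)-x_{t,i}^\top\theta_i$.

**Algorithm 1 (Subset-Tested OFUL).** For $t=1,\dots,T$:

1. Choose $\bar\Theta\in\mathcal C_t$ and $x_{t,i}\in\mathcal A_{t,i}$ to maximize $\sum_ix_{t,i}^\top\bar\theta_i$.
2. Choose $p_t\in\arg\max_{p\in\Pi_k}\sum_i\sqrt{p_i}\,\omega_{t,i}$. Set $\alpha_{t,i}=\max\{k/d,\,p_{t,i}\}$ and compute $v_{t,i}$.
3. Play the actions, observe the rewards, and update by (1), (3) and (4).

Step 2 gives priority to the tasks on which the movable budget could cause the most regret.

**Theorem 1.** Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies both
$$\mathrm{Reg}(T)=\tilde O\Big(\sqrt{dkM\Lambda}+d\sqrt{M\Lambda_{\rm top}}+Md^2\Big)
\quad\text{and}\quad
\mathrm{Reg}(T)=\tilde O\Big(M\sqrt{dkT}+d\sqrt{kMT}\Big).$$

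The proof is in Appendix A.3. As an example, let $M=d$, let $k$ be constant, and let all variances be at most $1/d$. The bound of Hu et al. and the bound for independent variance-adaptive learners are both of order $d^{3/2}\sqrt T$. Theorem 1 gives $d\sqrt T+d^3$.

### 4.3 Lower Bound

**Theorem 2.** Let $k\ge2$ and $d\ge3$. Let $B,B_{\rm top}>0$ satisfy $kB/M\le B_{\rm top}\le\min\{B,kT\}$. Suppose $T\ge d^3MB_{\rm top}/(kB)$, which holds whenever $T\ge Md^3/k$. For every algorithm there is an instance satisfying Assumption 1, with $\Lambda\le B$ and $\Lambda_{\rm top}\le B_{\rm top}$ almost surely, on which
$$\mathbb E\,\mathrm{Reg}(T)=\Omega\Big(\sqrt{dkMB}+d\sqrt{MB_{\rm top}}\Big).$$

At $B_{\rm top}=B$ the bound is $d\sqrt{MB}$. This exceeds the guess $\sqrt{dk(M+d)B}$ by a factor of order $\sqrt{\min\{d,M\}/k}$.

Our lower bounds use a small bandit problem that we call a *probe*. Fix $\ell\ge1$ and $\Delta\in(0,1/10]$, and let $\Xi=\{\pm\ell^{-1/2}\}^\ell$. For $\xi,\vartheta\in\Xi$ and $\|c\|\le1/2$, define the vectors
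$$x(\xi,c)=\frac{(\xi,\,-\langle\xi,c\rangle)}{3(1-\langle\xi,c\rangle)},\qquad \theta(\vartheta)=3\Delta\,(\vartheta,1)$$
in $\mathbb R^{\ell+1}$. Then $\|x(\xi,c)\|\le1$ and
$$x(\xi,c)^\top\theta(\vartheta)=\Delta\,\frac{\langle\xi,\vartheta-c\rangle}{1-\langle\xi,c\rangle}\in[-3\Delta,\Delta],\qquad \max_\xi x(\xi,c)^\top\theta(\vartheta)=\Delta. \tag{7}$$

A *live* probe has parameter $\theta=\theta(\vartheta)$ with $\vartheta$ uniform on $\Xi$. A *dead* probe has $\theta=0$. We denote the two laws by $\mathbb P_1$ and $\mathbb P_0$.

In round $t$, a possibly randomized player makes at most $m$ simultaneous pulls. A pull $\xi$ returns an independent sign with mean $x(\xi,c_t)^\top\theta$. The *center* $c_t$ is the posterior mean of $\vartheta$, computed from the earlier pulls as if the probe were live. As soon as $\|c_t\|>1/2$, the probe *closes* and the game ends. Let $n$ be the total number of pulls, and suppose that $n\le\bar n$ always.

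By (7), each pull has conditional mean zero given the past, under either law. Yet a live probe always offers an action of mean $\Delta$.

**Lemma 3.** If $100m\Delta^2\le1$, then
$$\mathbb P_1(\text{the probe closes})\le\frac{48\Delta}{\ell}\sqrt{\mathbb E_1n},\qquad \mathbb E_1n\le4\,\mathbb E_0n+(54m\bar n\Delta^3)^2.$$

Lemma 3 and Theorem 2 are proved in Appendices A.4 and A.5.

## 5 Main Results for Linear RL

### 5.1 Algorithm

We may assume $H\sqrt d\,\mathcal I\le1$, since otherwise Theorem 3 below follows from $\mathrm{Reg}(T)\le MT$.

A candidate is a sequence $\Theta=(\Theta_1,\dots,\Theta_H)\in\mathcal C_1=\prod_h\mathcal P_h$, with $\Theta_{H+1}=0$. Write $Q^\Theta_{h,i}=\phi^\top\theta_{h,i}$ and $V^\Theta_{h,i}=V_{\theta_{h,i}}$. Stream $h$ has features and residuals
$$x_{t,h,i}=\phi(s_{t,h,i},a_{t,h,i}),\qquad \varepsilon_{t,h,i}(\Theta)=R_{t,h,i}+V^\Theta_{h+1,i}(s_{t,h+1,i})-x_{t,h,i}^\top\theta_{h,i}.$$
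All priorities equal $1$, and
$$\zeta=\mathcal I,\qquad\nu=\max\{1/H,\ H\sqrt d\,\mathcal I\},\qquad\gamma=\sqrt\nu/H.$$

Global optimism controls values only at the initial states. Surviving candidates could still disagree at later states, which would keep the numbers $e_{t,h,i}$ large. We therefore let any surviving candidate override the optimistic one when it promises more by a sufficient margin.

**Algorithm 2 (Subset-Tested LSVI).** For $t=1,\dots,T$:

1. Choose $\bar\Theta\in\mathcal C_t$ to maximize $\sum_iV^{\bar\Theta}_{1,i}(s_{t,1,i})$.
2. In task $i$, run a policy $\pi_{t,i}$ that is greedy for
$$\tilde Q_{h,i}(s,a)=\max\Big\{Q^{\bar\Theta}_{h,i}(s,a),\ \ \max_{\Theta\in\mathcal C_t}Q^\Theta_{h,i}(s,a)-(H+1-h)\gamma\Big\}.$$
3. Update all streams by (1), (3) and (4).

### 5.2 Regret Bound

**Theorem 3.** Under Assumption 2, with probability at least $1-\delta$, Algorithm 2 satisfies
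$$\mathrm{Reg}(T)=\tilde O\Big(M\sqrt{dkHT}+d\sqrt{MHT\min\{M,kH\}}+HMT\sqrt d\,\mathcal I+MH^{5/2}d^2\Big).$$

The first term dominates the last when $T\ge d^3H^4/k$. Compared with Hu et al., the first term is smaller by $\sqrt H$, the second is never larger, and the third is unchanged.

The proof is in Appendix B. Its main step shows that, for $\mathcal I=0$ and large $T$, the forecasts of each task sum to $\tilde O(T)$ over all $HT$ steps. The private budgets in (6) then give the first term. The movable budget meets forecasts of total size $\tilde O(\min\{MT,kHT\})$, which gives the second.

### 5.3 Lower Bound

**Theorem 4.** Let $k\ge3$, $d\ge4$ and $T\ge d^3H^2$. For every algorithm there is an instance satisfying Assumption 2 with $\mathcal I=0$ and $D=1$, together with an adaptive rule for the initial states, on which
$$\mathbb E\,\mathrm{Reg}(T)=\Omega\Big(d\sqrt{MHT\min\{M,kH\}}\Big).$$
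The classes $\mathcal P_h$ can be taken of the form used by Hu et al.

The proof is in Appendix C. For $M\ge kH$ the bound is $\Omega(Hd\sqrt{kMT})$, which is $\sqrt H$ times the representation term in their lower bound.

If $M\le dH$, then $Mk\le d\min\{M,kH\}$, so the second term of Theorem 3 dominates the first. Taking $\delta=1/(2MT)$ gives the following.

**Corollary 1.** Let $\mathcal I=0$, $k\ge3$, $d\ge4$, $M\le dH$ and $T\ge d^3H^4$. The minimax expected regret in the model of Section 2.2 is
$$\tilde\Theta\Big(d\sqrt{MHT\min\{M,kH\}}\Big).$$

Thus the worst-case regret per task starts to fall only when the number of tasks exceeds order $kH$.

## 6 Conclusion

In multi-task linear bandits, the cost of learning the individual tasks depends on the total variance. The cost of learning the representation depends on the $k$ noisiest tasks of each round. This distinction also determines the horizon dependence of multi-task linear RL for $M\le dH$, a range that includes the regime $M\le d$ emphasized by Hu et al.

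Several questions remain. We do not show that Theorem 3 is tight for $M>dH$, and we have not optimized the additive terms. Our lower bounds use adaptive environments, so oblivious ones may admit better rates. Finally, as in Hu et al., the guarantees are statistical, and we give no polynomial-time implementation.

# Appendices

We use one standard fact repeatedly. Let $Y_t\in[0,Y_{\max}]$ be adapted, with conditional means $\bar Y_t$. Each of the inequalities
$$\sum_tY_t\le2\sum_t\bar Y_t+Y_{\max}\log\frac1{\delta'},\qquad \sum_t\bar Y_t\le2\sum_tY_t+2Y_{\max}\log\frac1{\delta'} \tag{8}$$
holds with probability at least $1-\delta'$. This follows from Markov's inequality, applied to the exponential supermartingales given by $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

## A Omitted Proofs in Section 4

### A.1 Proof of Lemma 1

Suppose $G_{t-1}\succ0$. Put $q=\|x_t\|^2_{G_{t-1}^{-1}}/v_t^2$ and $\bar q=\alpha_t/\kappa^2\le1/2$. By (1), $q>\bar q$ forces $v_t=1$, and $q<\bar q$ forces $v_t=\nu$. In all cases $1+q(v_t-e_t)\ge1/2$. Hence $G_t\succ0$ and
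$$\det G_t=\big(1+q(v_t-e_t)\big)\det G_{t-1}.$$
The identity $\Sigma_t-G_t=\sum_{s\le t}e_sx_sx_s^\top/v_s^2$ gives $G_t\preceq\Sigma_t$ and the first claim of (a).

Let $u$ be admissible at time $t\ge s$. If $v_s=1$, then $|x_s^\top u|\le1/2$. Otherwise $v_s\ge\kappa\omega_s$, and $|x_s^\top u|\le\omega_s\|u\|_{\Sigma_t}\le v_s/2$. This proves (a).

Since $\omega_s\le1$, the same two cases give $\omega_s^2/v_s\le1$. Therefore
$$\sum_s\frac{\omega_s^2}{v_s}\le2\sum_s\log\Big(1+\frac{\omega_s^2}{v_s}\Big)=2\log\det\Sigma_T\le2d\log(1+T/\nu),$$
which proves (b).

For (c), let $q'\in[0,1/2]$ and $v,e\in[0,1]$. We have $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, and $(v-e)^2\le v+e$. Thus $\log(1+q'(v-e))\ge q'(v-3e)/2$. We claim that
$$\log\big(1+q(v_t-e_t)\big)\ge\bar q\,(v_t-\nu-3e_t)/2 .$$

- If $q=\bar q$, this is immediate.
- If $q>\bar q$, then $v_t=1\ge e_t$, so replacing $q$ by $\bar q$ cannot increase the left side.
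- If $q<\bar q$, then $v_t=\nu$, and the left side is at least $-3\bar qe_t/2$.

Summing over $t$ and using $\det G_T\le\det\Sigma_T$ proves (c). ∎

### A.2 Proof of Lemma 2

**Concentration.** Fix a stream and a set $S$ of size $n\ge1$. Fix $[\psi_i]\in\mathcal P$, and vectors $(u_i)_{i\in S}$ of norm at most $1/2$ spanning at most $2k$ dimensions. Put
$$X_{s,i}=z_{s,i}(\psi_i)\,\mathrm{clip}\big(x_{s,i}^\top u_i/v_{s,i}\big),$$
where clip is the projection onto $[-1/2,1/2]$. We have $e^{X-X^2}\le1+X$ for $|X|\le1/2$. By (i), the process $\exp\sum_{s\le t,\,i\in S}(X_{s,i}-X_{s,i}^2)$ is therefore a supermartingale starting at $1$.

Cover the possible tuples $(\psi_i,u_i)_{i\in S}$ by a net $\mathcal N_S$ of such tuples, with accuracy $\epsilon_0=\nu/(4T)$ in every vector. We can cover each vector separately. Alternatively, we can write a matrix of rank at most $r$ as a $d\times r$ matrix of operator norm at most $1$ times $n$ bounded vectors in $\mathbb R^r$, and cover the factors. The volumetric bound gives
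$$\log|\mathcal N_S|\le C\iota\min\{dn,k(d+n)\},$$
where $C$ depends only on $D$. Moving to the net changes each $X_{s,i}$ by at most $2\epsilon_0/\nu$. It changes the sum of the terms $X_{s,i}-X_{s,i}^2$ by at most $n$.

Apply Ville's inequality at each net point, with failure probability $\delta/(2H(2M)^n|\mathcal N_S|)$. Since $\sum_{S\ne\emptyset}(2M)^{-|S|}\le1$, with probability at least $1-\delta/2$,
$$\sum_{s\le t,\,i\in S}(X_{s,i}-X_{s,i}^2)\le C_0\iota\min\{dn,k(d+n)\} \tag{9}$$
for all streams, times, sets and tuples. The rest of the proof is deterministic.

**Induction.** At $t=1$, (5) holds because $\|f_i\|^2\le4D^2$ and $\beta(n)\ge Dn$. Suppose that (5) and $\Theta^\circ\in\mathcal C_s$ hold at all times $s\le t$. Fix $\Theta\in\mathcal C_t$ and a stream. Abbreviate $f_i=f_i(\Theta)$, $z_{s,i}=z_{s,i}(\psi_i(\Theta))$ and $\Sigma_i=\Sigma_{t,i}$.

The sets are nested, so $\Theta\in\mathcal C_s$ for all $s\le t$. The singleton case of (5) gives $|x_{s,i}^\top f_i|\le\kappa\omega_{s,i}$. Hence $|\varepsilon_{s,i}(\Theta)-z_{s,i}|\le b_{s,i}$, and (3) yields $z_{s,i}^2\le e_{s,i}$.

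Put $g_i'=g_{t,i}(\Theta)-(\Sigma_i-I)f_i$, and take vectors $u_i$ as in (2). By Lemma 1(a), the clipping is inactive and $\sum_sX_{s,i}^2\le\|u_i\|^2_{\Sigma_i}$. By (ii) and Cauchy–Schwarz,
$$\langle g_i',u_i\rangle-\sum_{s\le t}X_{s,i}\le\zeta\sum_{s\le t}\frac{|x_{s,i}^\top u_i|}{v_{s,i}}\le\sqrt\chi\,\|u_i\|_{\Sigma_i}\le\|u_i\|^2_{\Sigma_i}+\chi .$$
Together with (9), this shows that $(g_i')$ is plausible. For $\Theta=\Theta^\circ$ we have $g_i'=g_{t,i}(\Theta^\circ)$, so $\Theta^\circ\in\mathcal C_{t+1}$.

Now suppose $\Theta\in\mathcal C_{t+1}$. Let $0<\lambda\le\lambda_0:=1/(8D)$ satisfy $\lambda\|f_i\|_{\Sigma_i}\le\kappa/2$ for all $i\in S$. Apply (2) to $(g_{t,i}(\Theta))$ with $u_i=\lambda f_i$, and to $(g_i')$ with $u_i=-\lambda f_i$. Adding the two inequalities gives
$$\sum_{i\in S}\Big((\lambda-4\lambda^2)\|f_i\|^2_{\Sigma_i}-\lambda\|f_i\|^2\Big)\le2\beta(|S|).$$
Since $4\lambda\le1/2$ and $\lambda\|f_i\|^2\le D/2$,
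$$\lambda\sum_{i\in S}\|f_i\|^2_{\Sigma_i}\le4\beta(|S|)+D|S|\le5\beta(|S|). \tag{10}$$

Suppose $\lambda_0\|f_i\|_{\Sigma_i}>\kappa/2$ for some $i$. Then (10) with $S=\{i\}$ and $\lambda=\kappa/(2\|f_i\|_{\Sigma_i})$ gives $5\beta(1)>2D\kappa^2$, which is false. So $\lambda=\lambda_0$ is allowed for every $S$, and (10) is exactly (5) at time $t+1$.

**Proof of (6).** Let $p_i$ be the least nonnegative number satisfying (6). The singleton case of (5) gives $p_i\le1$. Taking $S=\{i:p_i>0\}$ gives $k|S|+d\sum_ip_i\le k(d+|S|)$, so $\sum_ip_i\le k$. ∎

### A.3 Proof of Theorem 1

Let $\eta'_{t,i}=\eta_{t,i}\mathbf 1\{|\eta_{t,i}|\le R_0\}$. Sub-Gaussianity gives $\mathbb P(|\eta_{t,i}|>R_0\mid\mathcal F_t)\le\delta/(4MT^2)$. By Cauchy–Schwarz, $|\mathbb E[\eta'_{t,i}\mid\mathcal F_t]|\le1/T$. Take
$$\mathcal P=\{0\},\qquad z_{t,i}=\frac{\eta'_{t,i}-\mathbb E[\eta'_{t,i}\mid\mathcal F_t]}{2R_0},\qquad\Theta^\circ=\frac{\Theta^*}{2R_0},\qquad f_i(\Theta)=\theta_i^\circ-\theta_i .$$
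Parts (i) and (iii) of Condition 1 hold. Part (ii) holds unless some noise is truncated, which has probability at most $\delta/4$. We work on the event where (ii) and the conclusion of Lemma 2 hold. Here $\chi=1$ and $\kappa^2\lesssim d$.

By optimism, (6) and the choice of $p_t$, the regret in round $t$ is at most
$$2R_0\sum_i\omega_{t,i}\|f_i(\bar\Theta)\|_{\Sigma_{t-1,i}}\lesssim\sum_i\omega_{t,i}\big(\sqrt k+\sqrt{dp_{t,i}}\big)\le2\sqrt d\sum_i\omega_{t,i}\sqrt{\alpha_{t,i}} .$$
Cauchy–Schwarz and Lemma 1(b) give
$$\mathrm{Reg}(T)\lesssim d\sqrt{M\sum_{t,i}\alpha_{t,i}v_{t,i}} . \tag{11}$$
Since $v_{t,i}\le1$ and $\sum_i\alpha_{t,i}\le kM/d+k$, the second bound of the theorem follows.

For the first bound, every $\Theta\in\mathcal C_t$ has $|\varepsilon_{t,i}(\Theta)|\le|z_{t,i}|+b_{t,i}$. Hence $e_{t,i}\le2z_{t,i}^2+8b_{t,i}^2$. Lemma 1(b) gives $\sum_tb_{t,i}^2\lesssim d^2$.

The priority $\alpha_{t,i}$ is $\mathcal F_t$-measurable, and $\mathbb E[z_{t,i}^2\mid\mathcal F_t]\le\sigma_{t,i}^2$. Apply (8) to $\alpha_{t,i}z_{t,i}^2$ for each task, with $\delta'=\delta/(4M)$. Lemma 1(c) then yields
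$$\sum_{t,i}\alpha_{t,i}v_{t,i}\lesssim\sum_{t,i}\alpha_{t,i}\sigma_{t,i}^2+Md^2\le\frac kd\Lambda+\Lambda_{\rm top}+Md^2 .$$
The last step uses that $\max_{p\in\Pi_k}\sum_ip_i\sigma_{t,i}^2$ is the sum of the $k$ largest variances in round $t$. Substituting into (11) completes the proof. ∎

### A.4 Proof of Lemma 3

Include the player's random seed in the transcript. For a pull with feature $x$ and outcome $y$, write $\mu=x^\top\theta(\vartheta)$. Put $A=\mathbb E_1\sum\mu^2$ and $Z=\sum yx$, where both sums run over all pulls.

Under $\mathbb P_1$, the increment of $Z$ in each round has mean zero given the transcript so far. If the round has $n_t$ pulls, the conditional expected squared norm of the increment is at most $n_t+9\Delta^2n_t^2\le2n_t$. Hence $\mathbb E_1\|Z\|^2\le2\mathbb E_1n$. Conditioning on $\vartheta$ as well shows that $A=\mathbb E_1\langle Z,\theta(\vartheta)\rangle$. Since $\|\theta(\vartheta)\|=\sqrt{18}\,\Delta$,
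$$A\le6\Delta\sqrt{\mathbb E_1n}. \tag{12}$$

The KL divergence of a sign with mean $\mu$ from a fair sign lies in $[\mu^2/2,\mu^2]$. Let $c$ be the final posterior mean, and let $\mathbb P_\vartheta$ be the law of the transcript given $\vartheta$. The coordinates of $\vartheta$ are independent, so
$$\frac\ell2\,\mathbb E_1\|c\|^2\le\sum_{j=1}^{\ell}I(\vartheta_j;\text{transcript})\le I(\vartheta;\text{transcript})\le\mathbb E_\vartheta\,\mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_0)\le A .$$
If the probe closes, then $\|c\|>1/2$. Markov's inequality and (12) give the first claim.

For the second claim, condition on the past and on the pulls chosen in one round. Let $(\mu_j)$ and $(\mu_j')$ be the means of these pulls under two independent posterior draws, and let $Y=\sum_j\mu_j\mu_j'$. Then $\mathbb EY=0$ and $|Y|\le9m\Delta^2\le1$. The chi-square divergence of the round's outcomes from independent fair signs is
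$$\mathbb E\prod_j(1+\mu_j\mu_j')-1\le\mathbb Ee^Y-1\le\mathbb EY^2\le9m\Delta^2\,\mathbb E\sum_j\mu_j^2 .$$
By the chain rule and (12), the laws of the transcript satisfy $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le54m\Delta^3\sqrt{\mathbb E_1n}$.

Apply the Donsker–Varadhan inequality to $n/\bar n\in[0,1]$, using $\log\mathbb E_0e^{n/\bar n}\le2\mathbb E_0n/\bar n$. This gives
$$\mathbb E_1n\le2\mathbb E_0n+54m\bar n\Delta^3\sqrt{\mathbb E_1n}\le2\mathbb E_0n+\tfrac12\mathbb E_1n+\tfrac12(54m\bar n\Delta^3)^2 .$$
Rearranging proves the claim. ∎

### A.5 Proof of Theorem 2

Put $\sigma^2=B_{\rm top}/(kT)\le1$ and $T_0=\lfloor B/(M\sigma^2)\rfloor$. The hypotheses give $d^3\le T_0\le T$ and $MT_0\ge kT/2$.

We construct two priors on instances with all variances at most $1$ and $\Lambda\le MT_0$. Their Bayes regrets are $\Omega(d\sqrt{kMT})$ and $\Omega(M\sqrt{dkT_0})$. Multiplying parameters and rewards by $\sigma$ enforces both budgets and turns these bounds into the two terms of the theorem. It then suffices to use the prior with the larger bound.

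Let $\epsilon=10^{-3}$. Every noisy reward below is a sign, so its noise is $1$-sub-Gaussian. When we apply Lemma 3 to one probe, the player simulates the learner and the rest of the environment.

**The representation term.** Set
$$\ell=d-2,\qquad L=\lfloor T/T_0\rfloor,\qquad K=\min\{M,(k-1)L\},\qquad m=\lfloor M/K\rfloor,$$
$$\bar n=mT_0,\qquad N=\bar n/40,\qquad\Delta=\epsilon\ell/\sqrt N .$$
Since $T_0\ge d^3$, we have $100m\Delta^2\le1$ and $(54m\bar n\Delta^3)^2\le N$.

Form $K$ groups of $m$ tasks. The tasks in a group share one probe, placed in the first $d-1$ coordinates. Every task has last parameter coordinate $\Delta/2$ and may always play the last basis vector, whose reward is noiseless. Leftover tasks have only this safe action, and their other coordinates are zero.

A group is offered its probe while the probe is open and has been pulled at most $\bar n-m$ times. Thus $\Lambda\le K\bar n\le MT_0$.

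Make each probe live independently with probability $1/(4L)$, and condition on at most $k-1$ probes being live. Live probes have independent $\vartheta$. The parameter matrix lies in $\mathcal M_k(1)$.

Fix a group. By Markov's inequality, before conditioning, fewer than $k-1$ other probes are live with probability at least $3/4$. This event implies the conditioning event, so the bound persists after conditioning. Fix the parameters of the other groups on this event. The chosen probe is then live with probability $1/(4L)$. There are two cases.

- Suppose $\mathbb E_0n\ge N$. Each pull of a dead probe costs $\Delta/2$, so the group's expected regret is at least $\frac34\cdot N\Delta/2$.
- Suppose $\mathbb E_0n<N$. Lemma 3 gives $\mathbb E_1n\le5N=\bar n/8$. A live probe is therefore withdrawn with probability at most $\mathbb P_1(n\ge\bar n/2)+48\sqrt5\,\epsilon\le1/2$. While it is offered, the optimal mean is $\Delta$, and every action has posterior mean reward at most $\Delta/2$. The group's expected regret is at least $\frac1{4L}\cdot\frac{mT\Delta}{4}\ge\bar n\Delta/16$.

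Summing over the groups gives $\Omega(KN\Delta)=\Omega(d\sqrt{KMT_0})$. Since $KT_0\ge kT/4$, this is $\Omega(d\sqrt{kMT})$.

**The task-specific term.** Now set $\ell=k-1$, $L=\lfloor d/k\rfloor$, $m=1$, $\bar n=T_0$ and $\Delta=\epsilon\ell\sqrt{L/T_0}\le\epsilon$. Choose $L$ disjoint blocks of $k$ coordinates, and give each task its own probe in each block.

Draw $J$ uniformly from $[L]$. The probes in block $J$ are live, with independent $\vartheta_i$, and all others are dead. The parameter matrix again lies in $\mathcal M_k(1)$. In the first $T_0$ rounds, a task may pull any of its open probes or play the noiseless action $0$. Afterwards only $0$ is offered, so $\Lambda\le MT_0$.

Given $J$ and the history, the $\vartheta_i$ remain independent, because the likelihood factors over tasks. Each task makes at most one pull per round, with conditional mean zero. The outcomes of a round are therefore independent fair signs, whatever $J$ is. So the history is independent of $J$.

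It follows that each task pulls its live probe at most $T_0/L$ times in expectation. By Lemma 3, applied given $J$, and Jensen's inequality, that probe closes with probability at most $48\epsilon<1/2$. Every round $t\le T_0$ in which it is open costs the task $\Delta$ in expectation. The regret is at least $MT_0\Delta/2=\Omega(M\sqrt{dkT_0})$. ∎

## B Proof of Theorem 3

### B.1 Definitions and Bellman Error

In stream $h$, take $\mathcal P=\mathcal P_{h+1}$ and $\psi_i(\Theta)=\theta_{h+1,i}$. Let $z$ be the noise in part 3 of Assumption 2, which is $2$-Lipschitz in $\psi_i$. Let $f_{h,i}(\Theta)$ be column $i$ of $\dot\Theta_h(\Theta_{h+1})-\Theta_h$. Define $\Theta^\circ$ backwards by $\Theta_h^\circ=\dot\Theta_h(\Theta^\circ_{h+1})$. Condition 1 holds, and backward induction gives
$$\|V^{\Theta^\circ}_{1,i}-V^*_{1,i}\|_\infty\le H\mathcal I. \tag{13}$$

We work on the event of Lemma 2. We also apply (8) three times per task, with $\delta'=\delta/(6M)$. Let $\mathbb E_t$ condition on the history up to the choice of policies in episode $t$. Whether the conclusion of Lemma 2 holds at time $t$ is determined by that history, so we may use it inside $\mathbb E_t$.

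Fix $t$ and $i$, and suppress them. Define
$$b_h(s,a)=\mathcal I+\kappa\|\phi(s,a)\|_{\Sigma_{t-1,h}^{-1}},$$
$$c_h(s,a)=\mathcal I+\max\Big\{|\phi(s,a)^\top f_h(\bar\Theta)|,\ \ \kappa\|\phi(s,a)\|_{\Sigma_{t-1,h}^{-1}}-\gamma\Big\}.$$
By (5), we have $0\le c_h\le b_h$. Moreover, pointwise and for all $\Theta\in\mathcal C_t$,
$$|Q_h^\Theta-r_h-P_hV^\Theta_{h+1}|\le\mathcal I+|\phi^\top f_h(\Theta)|\le b_h. \tag{14}$$
Inside sums along a trajectory, $b_h$ and $c_h$ are evaluated at the visited state and action.

### B.2 Agreement of the Candidates

Let $\tilde V_h=\max_a\tilde Q_h$ and $\tilde V_{H+1}=0$. We have $\tilde V_{h+1}\ge V^{\bar\Theta}_{h+1}$, and $\tilde V_{h+1}\ge V^\Theta_{h+1}-(H-h)\gamma$ for all $\Theta\in\mathcal C_t$. Applying (14) to each branch in the definition of $\tilde Q_h$ gives
$$\tilde Q_h\le r_h+P_h\tilde V_{h+1}+c_h .$$
The policy $\pi$ is greedy for $\tilde Q$, so
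$$\tilde V_h(s)-V_h^\pi(s)\le\mathbb E^\pi\Big[\sum_{j\ge h}c_j\,\Big|\,s_h=s\Big]\le W_h(s):=\mathbb E^\pi\Big[\sum_{j\ge h}b_j\,\Big|\,s_h=s\Big]. \tag{15}$$

For every $\Theta\in\mathcal C_t$ we now have
$$V_h^\pi(s)-W_h(s)\le Q_h^\Theta(s,\pi_h(s))\le V_h^\Theta(s)\le V_h^\pi(s)+W_h(s)+\sqrt\nu . \tag{16}$$
The first inequality follows from (14) by backward induction. The last follows from (15) and $V_h^\Theta\le\tilde V_h+H\gamma$.

### B.3 Total Variance

Let $Y_h=R_h+V^\pi_{h+1}(s_{h+1})-V_h^\pi(s_h)$. These martingale differences sum to the centered return. By parts 1 and 4 of Assumption 2,
$$\mathbb E_t\sum_hY_h^2\le\mathbb E_t\Big(\sum_hR_h\Big)^2=\mathbb E_t\sum_hR_h\big(R_h+2V^\pi_{h+1}(s_{h+1})\big)\le3 .$$

By (3), (16) and $b_h\le W_h(s_h)$,
$$\sqrt{e_h}\le|Y_h|+2W_h(s_h)+W_{h+1}(s_{h+1})+2\sqrt\nu ,$$
where $W_{H+1}=0$. Jensen's inequality and Cauchy–Schwarz give $\mathbb E_tW_h(s_h)^2\le H\,\mathbb E_t\sum_jb_j^2$. Since $H\nu\ge1$,
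$$\mathbb E_t\sum_he_h\lesssim H\nu+H^2\,\mathbb E_t\sum_hb_h^2 . \tag{17}$$

Lemma 1(b) and (8), with $Y_{\max}=H(\mathcal I+\kappa)^2$, give
$$\sum_t\mathbb E_t\sum_hb_h^2\lesssim HT\mathcal I^2+Hd(d+\chi).$$
The inequality $H\sqrt d\,\mathcal I\le\nu\le1$ implies $H^3T\mathcal I^2\le HT\nu$ and $H^3d\chi\le HT\nu$. Sum (17) over $t$, apply (8) to $\sum_he_h\in[0,H]$, and use Lemma 1(c) in each stream. For every task, this yields
$$\sum_{t,h}v_{t,h,i}\lesssim\Gamma:=HT\nu+H^3d^2. \tag{18}$$

### B.4 Regret Bound

Since $\Theta^\circ\in\mathcal C_t$, step 1 of the algorithm, (13) and (15) imply
$$\mathrm{Reg}(T)\le HMT\mathcal I+\sum_{t,i}\mathbb E_t\sum_hc_{t,h,i}.$$
By (8), we may replace the expectations by realized values, at the cost of a factor $2$ and an additive term $\tilde O(MH\kappa)$.

Write $\kappa\le\kappa_0+\sqrt{40D\chi}$ with $\kappa_0^2=40DC_0\iota d$, and note that $\kappa_0\omega-\gamma\le\kappa_0^2\omega^2/\gamma$. Together with (6), this gives vectors $p_{t,h}\in\Pi_k$ such that
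$$c_{t,h,i}\lesssim\mathcal I+\big(\sqrt{k+\chi}+\sqrt{dp_{t,h,i}}\big)\,\omega_{t,h,i}+d\,\omega_{t,h,i}^2/\gamma .$$
By (18) and $v_{t,h,i}\le1$, we have $\sum_{t,h,i}p_{t,h,i}v_{t,h,i}\lesssim\min\{M\Gamma,kHT\}$. Cauchy–Schwarz and Lemma 1(b) now give
$$\mathrm{Reg}(T)\lesssim HMT\mathcal I+M\sqrt{(k+\chi)Hd\,\Gamma}+d\sqrt{MH\min\{M\Gamma,kHT\}}+\frac{MHd^2}{\gamma}+MH\kappa . \tag{19}$$

To simplify this, put $F=HT\sqrt d\,\mathcal I+H^2d^2$. Then $\Gamma\le T+HF$, $Hd\sqrt F\le F$ and $\chi\le T\mathcal I/(H\sqrt d)$. These imply
$$\sqrt{kHd\,\Gamma}\le\sqrt{dkHT}+F,\qquad \chi Hd\,\Gamma=(HT\sqrt d\,\mathcal I)^2+\chi H^4d^3\le F^2,$$
$$d\sqrt{MH\min\{M\Gamma,kHT\}}\le d\sqrt{MHT\min\{M,kH\}}+MF .$$
Finally, $Hd^2/\gamma\le H^{5/2}d^2$ and $H\kappa\lesssim H(\sqrt d+T\mathcal I)\le F$. Substituting into (19) proves the theorem. ∎

## C Proof of Theorem 4

### C.1 The Hard Instances

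Set $\epsilon=10^{-3}$ and
$$\ell=d-3,\qquad K=\min\{M,\lceil(k-2)H/2\rceil\},\qquad m=\lfloor M/K\rfloor,$$
$$\bar n=mT,\qquad N=2mT/H,\qquad\Delta=\epsilon\ell/\sqrt N .$$
Since $T\ge d^3H^2$, we have $100m\Delta^2\le1$ and $(54m\bar n\Delta^3)^2\le N$.

Form $K$ groups of $m$ tasks, and give each group one probe for each step. Draw a uniformly random injection of the groups into $[H]\times[k-2]$. The first coordinate of a group's slot is its *live step*. The group's probe at that step is live, with an independent $\vartheta$, and its other probes are dead.

Let $\theta^\dagger_{h,i}$ be the parameter of the probe of task $i$ at step $h$, with $\theta^\dagger_{h,i}=0$ for leftover tasks. At each step, at most $k-2$ groups have a live probe.

The states are an absorbing state $\bot$ with zero reward, and all lists $(c^1,\dots,c^H)$ of vectors in $\mathbb R^\ell$ with $\|c^j\|\le1/2$. From such a list, task $i$ has the following actions at step $h$.

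- The action *wait* gives reward $0$ and moves to $(c^2,\dots,c^H,c^1)$.
- An action $\xi\in\Xi$ gives reward $(1+y)/2$ and moves to $\bot$. Here $y$ is a sign with mean $x(\xi,c^1)^\top\theta^\dagger_{h,i}$.

In each episode, the tasks of a group start from the list of the current centers of that group's probes. The entry for a closed probe is $0$, and later pulls at that step are not counted in its game. Leftover tasks start from the zero list.

### C.2 Zero Inherent Bellman Error

Set $\phi(\bot,\cdot)=0$. For a list $s=(c^1,\dots,c^H)$, set
$$\phi(s,\text{wait})=(1,0,0),\qquad\phi(s,\xi)=\tfrac1{\sqrt2}\big(0,\,1,\,x(\xi,c^1)\big)$$
in $\mathbb R\times\mathbb R\times\mathbb R^{\ell+1}=\mathbb R^d$. Let $\mathcal P_h$ consist of all matrices of rank at most $k$ whose columns have the form
$$\psi=\big(\lambda,\ 1/\sqrt2,\ \theta/\sqrt2\big),\qquad\lambda\in[0,0.6],\quad\theta\in\{0\}\cup\{\theta(\vartheta):\vartheta\in\Xi\}.$$
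These columns have norm at most $1$. By (7), at every state other than $\bot$,
$$V_\psi=\max\Big\{\lambda,\ \tfrac12\big(1+\Delta\mathbf 1\{\theta\ne0\}\big)\Big\}=:\lambda'\le0.6 .$$
This value does not depend on the centers. Hence
$$\mathcal T_{h,i}\psi=\phi^\top\big(\lambda',\ 1/\sqrt2,\ \theta^\dagger_{h,i}/\sqrt2\big).$$
For $h=H$ and $\psi=0$, the same formula holds with $\lambda'=0$.

The backed-up columns have the required form. They lie in the span of the first two coordinate vectors and at most $k-2$ further vectors. So every backup belongs to $\mathcal P_h$, and $\mathcal I=0$. The other parts of Assumption 2 hold because transitions are deterministic and each episode has at most one nonzero reward, which lies in $[0,1]$.

### C.3 Regret

Fix a group, and condition on the slots and parameters of all other groups. At least half of the slots are free. So the group's live step $J$ satisfies $\mathbb P(J=h)\le2/H$ for every $h$.

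Let $n_h$ count the pulls of its probe at step $h$ before that probe closes. Let $\mathbb E_0$ refer to the environment in which all probes of this group are dead. Each task makes at most one pull per episode, so $\sum_h\mathbb E_0n_h\le mT$. Consequently
$$\sum_h\mathbb P(J=h)\,\mathbb E_0n_h\le N .$$

Until probe $h$ closes, the interaction with it is the game of Lemma 3. Its live law is the law given $J=h$, and its dead law is the one just defined. By that lemma and Jensen's inequality,
$$\mathbb P(\text{the live probe closes})\le\frac{48\Delta}\ell\sum_h\mathbb P(J=h)\sqrt{4\mathbb E_0n_h+N}\le48\sqrt5\,\epsilon<\frac12 .$$

Every task in the group has optimal value $(1+\Delta)/2$. In an episode that begins with the live probe open, any pull by the group has conditional expected reward $1/2$, and never pulling earns $0$. Such an episode costs each of its tasks at least $\Delta/2$ in expectation. All other episodes have nonnegative regret. Therefore
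$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{KmT\Delta}4=\Omega\big(d\sqrt{KMHT}\big).$$
Since $K\ge\min\{M,kH/6\}$, some instance in the support of the prior has the claimed regret. ∎
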